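\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Ell}{\mathrm{Ell}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\tr}{\operatorname{tr}}
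\newcommand{\one}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\goodevent}{\mathcal{E}^{\mathsf{good}}}

\title{Efficient Collaborative Learning with Different Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider collaborative PAC learning of $n$ distributions, each of which is fit up to error $\eps$ by one of $k$ unknown classifiers from a class of VC dimension $d$. Given an ERM oracle for the class, this can be done with few samples and in polynomial time when the distributions have the same marginal on the instances. We ask how much the marginals may differ, and what the difference costs.

We answer in terms of the \emph{spread} $\Delta=\int\max_i d\mu_i-1$ of the marginals $\mu_1,\ldots,\mu_n$, an $n$-way total variation distance. For $k\ge2$ and large $d$, the optimal sample complexity of learners that make polynomially many oracle calls is
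\[
\tilde\Theta\left(\min\left\{n,\;k\left(1+\frac{\Delta}{\eps}\right)\right\}\cdot\frac{d}{\eps}\right).
\]
Our learner runs in polynomial time, does not know the marginals, and has error $(1+\alpha)\eps$ on every distribution, for any fixed $\alpha>0$. The previous guarantee was $(3+\alpha)\eps$, for $\Delta=0$. The lower bound holds even for noiseless labels and known marginals.
\end{abstract}

\section{Introduction}

Data sources that wish to learn together can differ in two ways. They may label the same instance differently, and they may see different instances. Hospitals, for example, may follow one of a few diagnostic conventions while each serves its own mix of patients.

Collaborative PAC learning~\cite{BHPQ17} allows the second kind of difference, and Deng and Qiao~\cite{DQ24} extended it to allow the first. In their model, each of $n$ distributions is well fit by one of $k$ unknown classifiers from a class $\F$ of VC dimension $d$. They showed that $\tilde O((kd+n)/\eps)$ samples suffice, whatever the marginals are. For large $d$, the \emph{overhead} relative to learning one distribution is therefore about $k$ rather than $n$.

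That learner searches over the partitions of the distributions into $k$ groups, which takes exponential time even if empirical risk minimization (ERM) over $\F$ is easy. Their polynomial-time learner for general classes requires identical marginals. Under this assumption, a classifier learned on one distribution works for its entire group. Once the marginals differ by much more than $\eps$, such a classifier may work nowhere else, and testing it need not reveal the groups.

We ask how different the marginals can be before efficient collaboration stops paying off. Our contributions are the following; Section~\ref{sec:results} has the formal statements.
\begin{itemize}
\item For every class with an ERM oracle, we give a polynomial-time learner with overhead $\tilde O(k(1+\Delta/\eps))$, where $\Delta$ is the spread of the marginals. This can be far below $n$ even when most pairs of marginals have disjoint supports.
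\item The error of this learner is within a factor $1+\alpha$ of the benchmark. For identical marginals, this improves the factor $3+\alpha$ of~\cite{DQ24}.
\item We show that the overhead is optimal up to logarithmic factors, jointly in $k$, $\Delta$ and $\eps$, among learners that make polynomially many oracle calls.
\end{itemize}

\subsection{Problem Setup}
Let $\F\subseteq\{0,1\}^{\X}$ have VC dimension at most $d$, where $d\ge1$. A learner samples adaptively from distributions $\D_1,\ldots,\D_n$ over $\X\times\{0,1\}$, whose marginals on $\X$ are $\mu_1,\ldots,\mu_n$. For $g:\X\to[0,1]$, let $\err_{\D}(g)\coloneqq\E_{(x,y)\sim\D}|g(x)-y|$, and let $\err_S(g)$ be the same average over a dataset $S$. Both are affine in $g$. The learner is $(\eps,\delta)$-PAC if, with probability at least $1-\delta$, it outputs binary classifiers with $\err_{\D_i}(\hat f_i)\le\eps$ for all $i$. Its sample complexity is the expected total number of examples drawn. Unlabeled examples are not free.

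Following~\cite{CM12,DQ24}, the distributions are \emph{$(k,\eps)$-realizable} if there are $f^*_1,\ldots,f^*_k\in\F$ and $c\in[k]^n$ with $\err_{\D_i}(f^*_{c_i})\le\eps$ for all $i$. We take $k\le n$. By repeating classifiers, we may assume that each $f_j^*$ equals some $f^*_{c_i}$. An \emph{ERM oracle} maps each dataset $S$ to a minimizer of $\err_S$ over $\F$.

Our learner is given $k$, $d$, $\eps$ and an upper bound on the spread defined below. Running time counts arithmetic operations, eigendecompositions, oracle calls and evaluations of returned classifiers. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\eps$ and $1/\delta$. We make the usual measurability assumptions.

\subsection{Our Results}\label{sec:results}
\paragraph{Measuring the difference between marginals.}
We use the following quantity.

\begin{definition}[Spread]
The spread of $\mu_1,\ldots,\mu_n$ is $\int\max_i\frac{d\mu_i}{d\nu}\,d\nu-1$, where $\nu$ is any probability measure that dominates all of them.
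\end{definition}

The spread is $0$ for identical marginals and $n-1$ for disjoint ones. For $n=2$ it is the total variation distance. It does not increase when marginals are removed.

\begin{example}
If $\mu_i\le\tau\nu$ for all $i$ and some probability measure $\nu$, the spread is at most $\tau-1$. Hence it is bounded independently of $n$ in the following cases.
\begin{itemize}
\item Each $\mu_i$ is a mixture, with its own weights, of the same $m$ unknown populations. The spread is at most $m-1$.
\item Each $\mu_i$ is one unknown population conditioned on its own subgroup of mass at least $\sigma$. The spread is at most $1/\sigma-1$, however complicated the subgroups are.
\end{itemize}
\end{example}

\paragraph{An efficient learner for every class.}
Our main result makes no assumption on $\F$ beyond the oracle.

\begin{theorem}\label{thm:upper}
Let $\D_1,\ldots,\D_n$ be $(k,\eps)$-realizable, with marginals of spread at most $\Delta$. For all $\alpha,\delta\in(0,1)$, there is a $((1+\alpha)\eps,\delta)$-PAC learner that runs in $\poly(n,d,1/\eps,1/\alpha,\log(1/\delta))$ time given an ERM oracle for $\F$, and has sample complexity
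\[
\poly(1/\alpha)\cdot\tilde O\left(\min\left\{n,\;k\left(1+\frac{\Delta}{\eps}\right)\right\}\cdot\frac d\eps+\frac{kn}{\eps}\right).
\]
Each output is a threshold vote of classifiers returned by the oracle.
\end{theorem}

The learner never finds the groups. It draws one pool of instances and samples a few random distributions heavily. Each of these determines a convex set of accurate mixtures of classifiers, which contains one of the $f_j^*$. Suppose that this set is far from the functions that our current features can express on the pool. Then the shortest vector between the two sets correlates with some $f_j^*$, and we can improve the features without knowing which one. In the end, every distribution is learned by regression on these features.

There are two difficulties. First, we do not know where the marginals differ, so the residuals must be small at \emph{every} point of the pool. We arrange this by reweighting the pool while the features are learned. Second, the features may overfit the pool, and a fresh pool at each step would make the cost quadratic in $\Delta$. We therefore compute the features without looking at which distribution each pool point came from. This leaves enough randomness to run the regression on the same pool.

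\paragraph{A matching lower bound.}
In the next result, the learner knows $\X$ and all parameters, and accesses $\F$ only through the oracle. Its computation and the sizes of its queries are unrestricted, and it sees the full truth table of each answer.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ for which the following holds. Let $2\le k\le n$, $0<\eps\le1/24$, $\Delta\ge0$, $q\ge1$ and $d\ge Cn\log(qnd)$. Suppose that a learner makes at most $q$ oracle calls and is $(8\eps,0.1)$-PAC for every class of VC dimension at most $d$, every ERM oracle for it, and all $(k,0)$-realizable distributions of spread at most $\Delta$. Then its worst-case sample complexity is
\[
\Omega\left(\min\left\{n,\;k\left(1+\frac\Delta\eps\right)\right\}\cdot\frac{d}{\eps\log(qnd)}\right),
\]
even if it is told the marginals.
\end{theorem}

In this range of $d$, the term $kn/\eps$ of Theorem~\ref{thm:upper} is of lower order. So for polynomial $q$ and constant $\alpha$ and $\delta$, the two theorems match up to logarithmic factors. Up to such factors, efficiency costs nothing while $\Delta\le\eps$, and efficient collaboration beats separate learning until $\Delta$ reaches $\eps n/k$. In between, efficient learners need $k\Delta d/\eps^2$ samples even without label noise, while $kd/\eps$ suffice statistically.

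\paragraph{Beyond the factor three.}
The learner of~\cite[Theorem~4]{DQ24} is \emph{strongly proper}: it outputs at most $k$ distinct classifiers, all from $\F$. Any improvement on its factor of $3$ has to give this up.

\begin{remark}
Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time strongly proper learner guarantees error below $3\eps$, even for $\Delta=0$. This is the standard reduction for the $k$-supplier problem (see~\cite{HS86}). Given a graph $(V,E)$, let $\F$ consist of the indicators of single vertices. For each edge $e$, take the uniform marginal on $V$ with labels $\one{x\in e}$. The indicator of $v$ has error $1/|V|$ if $v\in e$, and $3/|V|$ otherwise. With $\eps=1/|V|$, such a learner would find a vertex cover of size at most $k$ whenever one exists.
\end{remark}

\subsection{Related Work}
\paragraph{Collaborative and multi-task learning.}
The closest result is~\cite[Theorem~4]{DQ24}, which obtains error $(3+\alpha)\eps$ from $\tilde O((kd+n)/\eps)$ samples and $k$ oracle calls when $\Delta=0$. It builds on the lifelong learners of~\cite{BBV15,PU16}, which also learn a few tasks in full and reuse the results. For classification, those learners need marginals of a special form or of small pairwise discrepancy. Other efficient learners for different marginals restrict the class, to $2$-refutable classes in~\cite{DQ24} and to linear regression under moment assumptions in~\cite{JSK23}. Hanashiro, Shetty and Jaillet~\cite{HSJ26} show that fast rates can fail in multi-distribution learning under bounded label noise. That obstacle is statistical, whereas the $1/\eps^2$ rate here comes from limited oracle access.

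\paragraph{Coverage and smoothness.}
One plus the spread is the Shtarkov sum~\cite{Sht87} of the marginals. It is also the coverability coefficient of Xie et al.~\cite{XFB23}, whose analysis likewise bounds a sum at each point and then integrates against the largest density. The equivalent condition of smoothness with respect to an unknown base measure is studied in online learning~\cite{BRS24}. These works have a single target and no hidden grouping of the sources.

\paragraph{Learning shared features.}
Learning a common kernel for many tasks is a standard approach~\cite{AEP08,PB15}. There, a feature space or a family of kernels is given, while we build the kernel from oracle answers. Our update is the matrix exponentiated gradient method~\cite{TRW05,War07}, with a bound on the diagonal as in Hazan, Kale and Shalev-Shwartz~\cite{HKS12}. We combine it with weight doubling in the spirit of Clarkson~\cite{Cla95} to control every coordinate separately. The regression analysis adapts the stability argument for smooth losses in~\cite[Chapter~13]{SSBD14}, and the outer loop comes from~\cite{BHPQ17}.

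\paragraph{Computational lower bounds.}
The hardness results of~\cite{DQ24} apply to ERM over the augmented class and to strongly proper learners. Theorem~\ref{thm:lower} does not restrict the output, but it holds in the oracle model. Oracle lower bounds are known for other problems, including online learning~\cite{HK16} and semi-supervised learning~\cite{DP26}.

\section{Discussion on Open Problems}
\paragraph{The additive term.}
Our bound contains $kn/\eps$, where the bounds of~\cite{DQ24} contain $n/\eps$ up to logarithms. This matters when $n\gg d(1+\Delta/\eps)$, a range that Theorem~\ref{thm:lower} does not cover. Is the extra factor of $k$ needed?

\paragraph{Particular marginals and classes.}
Theorem~\ref{thm:lower} concerns the worst marginals of a given spread and an artificial class. Some marginals of large spread are easy, such as those at pairwise distance $O(\eps)$ when error $O(\eps)$ is acceptable. What is the optimal overhead for each family of marginals, or for a concrete class?

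\paragraph{Proper outputs.}
Can the sample complexity of Theorem~\ref{thm:upper} be attained with every $\hat f_i\in\F$, if more than $k$ distinct outputs are allowed?

\section{Learning Features from Residuals}\label{sec:game}
We first isolate the feature learning step as a game in $\R^N$. For $w\in\R^N_{>0}$, let $\langle a,b\rangle_w\coloneqq\sum_uw(u)a(u)b(u)$, with norm $\|\cdot\|_w$. Norms without a subscript are Euclidean. For $\Sigma\succeq0$, define the ellipsoid
\[
\Ell(\Sigma)\coloneqq\{\Sigma^{1/2}\theta:\|\theta\|\le1\}=\{v:vv^\top\preceq\Sigma\}.
\]
The maximum of $\langle z,v\rangle$ over $v\in\Ell(\Sigma)$ is $\sqrt{z^\top\Sigma z}$.

\begin{definition}[Residual Game]
Let $N\ge\max\{k,3\}$ and $\beta\in[1/N,1]$. An adversary holds $f_1,\ldots,f_k\in[0,1]^N$. The player is given a list $F$ of at most $k$ vectors in $[0,1]^N$ with $\sum_j\min_{h\in F}\|f_j-h\|^2\le\beta kN$. At each step $t\in[T]$, the player announces $\Sigma_t\succeq0$ and $w_t\in[1,\infty)^N$. The adversary replies with a vector $r_t$ such that $\|r_t\|_\infty^2\le20k$ and, for some undisclosed $j\in[k]$,
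\begin{equation}\label{eq:reply}
\langle r_t,f_j-v\rangle_{w_t}\ge\|r_t\|_{w_t}^2-1/T\qquad\text{for all }v\in\Ell(\Sigma_t).
\end{equation}
\end{definition}

For example, the shortest vector from $\Ell(\Sigma_t)$ to a compact convex set containing $f_j$ satisfies~\eqref{eq:reply}.

\begin{lemma}\label{lem:game}
Algorithm~\ref{alg:game} runs in $\poly(N,T)$ time. Against every adversary, it maintains $\Sigma_t(u,u)\le10k$ for all $u$ and $\sum_uw_t(u)\le2N$, and it guarantees
\[
\frac1N\sum_{u=1}^N\sum_{t=1}^Tr_t(u)^2=O(\beta k\log N),\qquad
\max_{u\in[N]}\sum_{t=1}^Tr_t(u)^2=O(k\log^2N).
\]
\end{lemma}

The algorithm doubles the weight of a coordinate whenever its residuals have accumulated enough mass. The coordinate then moves to a fresh row and column of a larger matrix. This lets us analyze all the different weights with a single comparison matrix.

\begin{algorithm}[ht]
\caption{Strategy for the Residual Game}\label{alg:game}
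\begin{algorithmic}[1]
\STATE $\Lambda\gets5\ln N$; $\Gamma\gets32k\Lambda$; $I\gets[N]\times\{0,\ldots,N-1\}$;
\STATE $H\gets-\ln|I|\cdot\mathrm{Id}\in\R^{I\times I}$; throughout, $X$ denotes $e^H$;
\FOR{$t=1,\ldots,T$}
\STATE $l_t(u)\gets\lfloor\sum_{t'<t}r_{t'}(u)^2/\Gamma\rfloor$ and $w_t(u)\gets2^{l_t(u)}$ for all $u$;
\STATE $W_t(u,u')\gets X\big((u,l_t(u)),(u',l_t(u'))\big)/\sqrt{w_t(u)w_t(u')}$ for all $u,u'$;
\STATE Announce $w_t$ and $\Sigma_t=4W_t+2\sum_{h\in F}hh^\top$; receive $r_t$;
\IF{$\|r_t\|_{w_t}^2\ge2/T$}
\STATE $b\gets\|r_t\|_{w_t}^{-1}\sum_u\sqrt{w_t(u)}\,r_t(u)\,e_{(u,l_t(u))}$; $H\gets H+bb^\top$; \hfill(\emph{growth})
\ENDIF
\WHILE{$X(\iota,\iota)>2^{l+1}k$ for some $\iota=(u,l)\in I$}
\STATE $H\gets H-e_\iota e_\iota^\top$; \hfill(\emph{repair})
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
The repair updates ensure $W_t(u,u)\le2k$, so $\Sigma_t(u,u)\le10k$. Let $A_t\coloneqq\sum_u(w_t(u)-1)$, which is nondecreasing with $A_1=0$. We prove $A_t\le N$ by induction. Assume it for some $t$. Then $l_t(u)\le\log_2(N+1)\le N-1$, so the first $t$ steps use only indices in $I$.

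\paragraph{The potential.}
Let $h_j\in F$ be closest to $f_j$, and let $p_j\coloneqq f_j-h_j\in[-1,1]^N$. Define $\tilde p_j\in\R^I$ by $\tilde p_j(u,l)\coloneqq2^{l/2}p_j(u)\one{l\le l_t(u)}$, and let $X^*\coloneqq\sum_j\tilde p_j\tilde p_j^\top$. The diagonal entry of $X^*$ at $(u,l)$ is at most $2^lk$, and
\[
\tr X^*=\sum_{j,u}(2w_t(u)-1)p_j(u)^2\le k(\beta N+2A_t)\le3N^2.
\]
Consider $\Phi\coloneqq\tr e^H-\tr(HX^*)$. Initially $\Phi=1+\tr X^*\cdot\ln N^2$. Let $(b_\iota)$ be an orthonormal eigenbasis of $X^*$ with eigenvalues $\lambda_\iota$, and let $a_\iota=b_\iota^\top Hb_\iota$. Jensen's inequality and $e^a-a\lambda\ge\lambda-\lambda\ln\lambda$ show that at all times
\[
\Phi\ge\sum_\iota(e^{a_\iota}-a_\iota\lambda_\iota)\ge-\tr X^*\cdot\ln(3N^2).
\]
So $\Phi$ never falls more than $1+\Lambda\tr X^*$ below its initial value.

\paragraph{Each update decreases the potential.}
For a unit vector $b$, the Golden--Thompson inequality gives
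\[
\tr e^{H\pm bb^\top}\le\tr X+(e^{\pm1}-1)\,b^\top Xb.
\]
Hence a repair update decreases $\Phi$ by at least $(1-1/e)2^{l+1}k-2^lk\ge1/4$. In particular, there are only polynomially many repairs.

Now consider a growth update at one of the first $t$ steps, and drop the step index. Let $z(u)=w(u)r(u)$, and let $j$ be as in~\eqref{eq:reply}. Since $\sqrt{z^\top\Sigma z}\ge\sqrt{2z^\top Wz}+\langle z,h_j\rangle$, we obtain
\[
\langle r,p_j\rangle_w\ge\tfrac12\|r\|_w^2+\sqrt{2z^\top Wz}.
\]
The vector $b$ has unit length, $\langle r,p_j\rangle_w=\|r\|_w\langle b,\tilde p_j\rangle$, and $z^\top Wz=\|r\|_w^2\,b^\top Xb$. Dividing by $\|r\|_w$ and squaring gives
\[
b^\top X^*b\ge\langle b,\tilde p_j\rangle^2\ge\tfrac14\|r\|_w^2+2b^\top Xb.
\]
As $e-1\le2$, the update decreases $\Phi$ by at least $\|r\|_w^2/4$.

Let $E\coloneqq\sum_{t'\le t}\|r_{t'}\|^2_{w_{t'}}$. The steps without a growth update contribute at most $2$ to $E$. Therefore
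\begin{equation}\label{eq:energy}
E\le6+4k\Lambda\beta N+8k\Lambda A_t.
\end{equation}

\paragraph{The residuals pay for the weights.}
The counter $\sum_{t'}r_{t'}(u)^2$ grows by at most $20k\le\Gamma/2$ per step. So for every $l<l_{t+1}(u)$, it grows by at least $\Gamma/2$ during the steps at which $u$ has weight $2^l$. Summing over $l$ and $u$ gives $E\ge\frac\Gamma2A_{t+1}=16k\Lambda A_{t+1}$. The last term of~\eqref{eq:energy} is thus at most $E/2$, and
\[
E\le12+8k\Lambda\beta N,\qquad A_{t+1}\le\frac{E}{16k\Lambda}\le N.
\]
This completes the induction. At $t=T$, the bound on $E$ gives the first guarantee, since all weights are at least $1$. The second follows from $\sum_{t\le T}r_t(u)^2<\Gamma(l_{T+1}(u)+1)\le\Gamma(\log_2(N+1)+1)$.
\end{proof}

\section{An Efficient Algorithm for Bounded Spread}
This section proves Theorem~\ref{thm:upper}. We may assume $\Delta\le n-1$ and $\eps<1$. Let $\gamma$ be a sufficiently small constant multiple of $\alpha$. We write $a\sim_\eta b$ if $a\le(1+\gamma)b+\eta$ and $b\le(1+\gamma)a+\eta$. This relation is preserved by averaging. We use two standard facts.

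\begin{fact}[Relative Deviations~\cite{LLS01}]\label{fact:uc}
Let $\mathcal H$ have VC dimension at most $p$, and let $\psi$ be a fixed function with values in $[0,1]$. For $\eta\in(0,1]$, draw $O\big((p\log(2/\eta)+\log(1/\delta))/(\gamma^2\eta)\big)$ or more i.i.d.\ examples $(x,y)$. With probability at least $1-\delta$, for every $h\in\mathcal H$, the empirical and true means of $\psi(x,y,h(x))$ are related by $\sim_{\gamma\eta}$.
\end{fact}

The result of~\cite{LLS01} is stated for classes of pseudo-dimension at most $p$, which includes the class above.

\begin{fact}[Frank--Wolfe~\cite{Jag13}]\label{fact:fw}
Let $\Psi$ be convex, with a $K$-Lipschitz gradient, on a compact convex set of diameter $D$. Suppose that a routine minimizes linear functions over this set to any inverse polynomial additive accuracy. With $\poly(K,D,1/\xi)$ calls, one can find a convex combination $z$ of its answers with \emph{gap} at most $\xi$, meaning that $\langle\nabla\Psi(z),z'-z\rangle\ge-\xi$ for all feasible $z'$. In particular, $\Psi(z)\le\min\Psi+\xi$.
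\end{fact}

The ERM oracle provides such a routine for $\conv(\F)$ restricted to finitely many points. To minimize $\sum_ua_uf(x_u)$, round the $a_u$ to multiples of a small $\xi'$ and submit $|a_u|/\xi'$ copies of each $(x_u,\one{a_u<0})$.

\subsection{The Learning Algorithm}
The learner first computes rough approximations to the $f_j^*$. The proof of the following lemma is a minor change to that of~\cite[Theorem~4]{DQ24}, and appears in Appendix~\ref{app:rough}.

\begin{lemma}\label{lem:rough}
Using $\tilde O((kd+n)/\eps)$ samples and polynomial time, one can find a list $F\subseteq\F$ of size at most $k$ with the following property, with probability at least $1-\delta/3$. For every $j\in[k]$, some $h\in F$ satisfies $\mu_i(h\ne f_j^*)\le7(\eps+\Delta)$ for all $i\in[n]$.
\end{lemma}

Fix such a list. The learner then repeatedly runs Algorithm~\ref{alg:round} on the set $G$ of distributions that still lack an accurate classifier.

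Let $s\coloneqq\lceil\gamma^{-2}\ln(2/(\gamma\eps))\rceil$. Let $\V\supseteq\F$ be the class of votes $\one{\frac1s\sum_{l=1}^sf_l(x)\ge\zeta}$ with $f_l\in\F$ and $\zeta\in[0,1]$. By the Sauer--Shelah--Perles lemma, its VC dimension is at most some $d'=O(sd\log(2s))$. For a large constant $C_0$, set the following parameters, with $m$, $N$ and $T$ rounded up:
\begin{align*}
L&\coloneqq1+\frac{\Delta}{\gamma\eps},&
N&\coloneqq C_0\left(\frac{L\,(d'\ln(2L/\eps)+\ln(2n))}{\gamma^2\eps}+\frac{kn}{\gamma^3\eps}\right),\\
m&\coloneqq C_0\,\frac{d\ln(2/\eps)+\ln(2n)}{\gamma^2\eps},&
T&\coloneqq C_0\,\frac{k(\eps+\Delta)\ln^2N}{\gamma^2\eps}.
\end{align*}

\begin{algorithm}[ht]
\caption{One Round on the Active Set $G$}\label{alg:round}
\begin{algorithmic}[1]
\STATE For each $u\in[N]$, draw an \emph{owner} $o_u$ uniformly from $G$, and draw $(x_u,y_u)\sim\D_{o_u}$;
\STATE Start Algorithm~\ref{alg:game} with the list $F$ evaluated on the \emph{pool} $x_1,\ldots,x_N$;
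\FOR{$t=1,\ldots,T$}
\STATE Receive $(\Sigma_t,w_t)$ and draw $i_t$ uniformly from $G$;
\STATE If $i_t$ is new in this round, draw a dataset $S_{i_t}$ of $m$ samples from $\D_{i_t}$;
\STATE Find $(g,v)$ with gap at most $1/T$ for $\Psi_{t,i_t}$ in~\eqref{eq:psi}; reply with $r_t=g-v$;
\ENDFOR
\STATE $\Sigma\gets\frac1T\sum_t\Sigma_t$;
\STATE Find $(\hat g,\hat\theta)$ that minimizes $J$ in~\eqref{eq:J} up to an additive $\xi=(\gamma\eps)^3/(10kn)$;
\STATE For each $i\in G$, draw $s$ classifiers from the mixture $\hat g_i$, and $\zeta$ uniformly from $[2\gamma,1-2\gamma]$;
\STATE \textbf{Return:} the resulting votes $(\hat f_i)_{i\in G}$;
\end{algorithmic}
\end{algorithm}

In vector expressions, we identify a function with its values on the pool. The first program in the algorithm is over $g\in\conv(\F)$ and $v\in\Ell(\Sigma_t)$. It looks for an accurate mixture near the ellipsoid:
\begin{equation}\label{eq:psi}
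\Psi_{t,i}(g,v)\coloneqq\frac12\|g-v\|_{w_t}^2+\frac{2N}{(\gamma\eps)^2}\big(\err_{S_i}(g)-(1+2\gamma)\eps\big)_+^2.
\end{equation}
The second program is over $g_i\in\conv(\F)$ and $\theta_i\in\R^N$ with $\|\theta_i\|\le1$, for all $i\in G$ at once. Write $v_i\coloneqq\Sigma^{1/2}\theta_i$ and
\[
R(u)\coloneqq\frac1{|G|}\sum_{i\in G}(g_i(x_u)-v_i(u))^2,\qquad
\Pen(g,\theta)\coloneqq\frac1N\sum_uR(u)+20\Delta\max_uR(u).
\]
With the Huber loss $\ell(a)\coloneqq\min_{b\in\R}\{|b|+(a-b)^2/(2\gamma)\}$, the objective is
\begin{equation}\label{eq:J}
J(g,\theta)\coloneqq\frac1N\sum_u\ell(v_{o_u}(u)-y_u)+\frac{\Pen(g,\theta)}{2\gamma}+\frac{\gamma\eps}{|G|}\sum_{i\in G}\|\theta_i\|^2.
\end{equation}
Both programs are convex, and Fact~\ref{fact:fw} solves them in polynomial time. For $J$, we first replace the maximum by a log-sum-exp that changes the objective by at most $\xi/2$.

\subsection{Technical Lemmas}
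For the analysis, imagine that $S_i$ is drawn in advance for every $i\in G$. Let $\bar\mu\coloneqq\frac1{|G|}\sum_{i\in G}\mu_i$, $\omega_i\coloneqq d\mu_i/d\bar\mu$ and $\omega\coloneqq\max_{i\in G}\omega_i$. Then $\omega\ge1$ and $\E_{\bar\mu}[\omega-1]\le\Delta$.

The pool is an i.i.d.\ sample from $\bar\mu$. Given the pool, the pairs $(o_u,y_u)$ are independent, and $o_u=i$ with probability $\omega_i(x_u)/|G|$. Let $\hE$ denote expectation over the following triple $(u,i,y)$: choose $u$ uniformly from $[N]$, and let $(i,y)$ be a fresh draw from the law of $(o_u,y_u)$ given $x_u$.

\begin{definition}
Let $\goodevent$ be the event, determined by the pool and the datasets $S_i$, that all of the following hold.
\begin{itemize}
\item[(a)] $\err_{S_i}(f)\sim_{\gamma\eps}\err_{\D_i}(f)$ for all $i\in G$ and $f\in\F$.
\item[(b)] $\hE|h_i(x_u)-y|\sim_{21\gamma\eps}\frac1{|G|}\sum_{i\in G}\err_{\D_i}(h_i)$ for all $(h_i)\in\V^G$.
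\item[(c)] $\frac1N\sum_u(\omega(x_u)-1)\le20\Delta$.
\item[(d)] $\sum_j\min_{h\in F}\|f_j^*-h\|^2\le\beta kN$, where $\beta\coloneqq\min\{1,140(\eps+\Delta)\}$.
\end{itemize}
\end{definition}

By averaging, (a) and (b) extend to functions in $\conv(\F)$. Condition (c) explains the choice of penalty. It implies that for all $g$ and $\theta$,
\begin{equation}\label{eq:pen}
\hE\,(g_i(x_u)-v_i(u))^2\le\frac1N\sum_u\omega(x_u)R(u)\le\Pen(g,\theta).
\end{equation}

\begin{lemma}\label{lem:good}
$\Pr[\goodevent]\ge3/4$.
\end{lemma}
\begin{proof}
Condition (a) fails with probability at most $1/20$, by Fact~\ref{fact:uc} and a union bound. The same holds for (c) and for (d), by Markov's inequality and the property of $F$.

For (b), let $B\coloneqq\{x:\omega(x)>L\}$, so that $\bar\mu(B)\le\gamma\eps$. Except with probability $1/20$, at most a $20\gamma\eps$ fraction of the pool lies in $B$. For each $i\in G$, apply Fact~\ref{fact:uc} with $\eta=\eps/L$ to the functions
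\[
x\mapsto\frac{\omega_i(x)}{L}\cdot\one{x\notin B}\cdot\Pr_{\D_i}[y\ne h(x)\mid x],\qquad h\in\V.
\]
All these applications succeed except with probability $1/20$. Multiplying by $L$ and averaging over $i$ shows that the contributions of $\X\setminus B$ to the two sides of (b) are related by $\sim_{\gamma\eps}$. The set $B$ contributes between $0$ and $20\gamma\eps$ to each side.
\end{proof}

Next, we show that the features learned from $T$ random distributions serve all of $G$.

\begin{lemma}\label{lem:features}
Fix a pool and datasets for which $\goodevent$ holds. With probability at least $0.9$ over $i_1,\ldots,i_T$, the second program has a feasible point $(\bar g,\bar\theta)$, which does not depend on the pairs $(o_u,y_u)$, such that
\[
\Pen(\bar g,\bar\theta)\le\gamma^2\eps\qquad\text{and}\qquad\err_{\D_i}(\bar g_i)\le(1+O(\gamma))\eps\quad\text{for all }i\in G.
\]
\end{lemma}
\begin{proof}
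Let $(g_{t,i},v_{t,i})$ be the pair that step $t$ would compute if $i_t=i$, and let $r_{t,i}\coloneqq g_{t,i}-v_{t,i}$. These are determined by $i_1,\ldots,i_{t-1}$.

\paragraph{The replies are legal and the mixtures are accurate.}
By (a), the second term of~\eqref{eq:psi} vanishes at $f^*_{c_i}$. This term is convex and nonnegative, so its derivative at $g_{t,i}$ towards $f^*_{c_i}$ is at most $0$. The gap condition then gives
\[
\langle r_{t,i},f^*_{c_i}-v-r_{t,i}\rangle_{w_t}\ge-1/T\qquad\text{for all }v\in\Ell(\Sigma_t),
\]
which is~\eqref{eq:reply}. Also $\|r_{t,i}\|_\infty^2\le(1+\sqrt{10k})^2\le20k$. Together with (d), this shows that Lemma~\ref{lem:game} applies to every sequence $i_1,\ldots,i_T$.

Since $\sum_uw_t(u)\le2N$, we have $\Psi_{t,i}(g_{t,i},v_{t,i})\le\Psi_{t,i}(f^*_{c_i},0)+1\le2N$. Hence $\err_{S_i}(g_{t,i})\le(1+3\gamma)\eps$, and (a) gives $\err_{\D_i}(g_{t,i})\le(1+O(\gamma))\eps$.

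\paragraph{Averaging over the steps.}
Let $\bar g_i\coloneqq\frac1T\sum_tg_{t,i}$ and $\bar v_i\coloneqq\frac1T\sum_tv_{t,i}$. The error bound carries over to $\bar g_i$. Since $\bar v_i\bar v_i^\top\preceq\frac1T\sum_tv_{t,i}v_{t,i}^\top\preceq\Sigma$, we can write $\bar v_i=\Sigma^{1/2}\bar\theta_i$ with $\|\bar\theta_i\|\le1$. At $(\bar g,\bar\theta)$, Jensen's inequality gives
\[
R(u)\le\frac1T\sum_t\frac1{|G|}\sum_{i\in G}r_{t,i}(u)^2=\frac1T\sum_t\E\big[r_t(u)^2\mid i_1,\ldots,i_{t-1}\big].
\]
By the first guarantee of Lemma~\ref{lem:game} and Markov's inequality, $\frac1N\sum_uR(u)=O(\beta k\log N/T)$ with probability at least $0.95$.

For the maximum, fix $u$ and let $Y_t\coloneqq r_t(u)^2/(20k)\in[0,1]$. As $e^{-a}\le1-a/2$ on $[0,1]$, the variable $\exp\big(\sum_t(\frac12\E[Y_t\mid i_1,\ldots,i_{t-1}]-Y_t)\big)$ has mean at most $1$. So except with probability $1/(20N)$,
\[
\sum_t\E[Y_t\mid i_1,\ldots,i_{t-1}]\le2\sum_tY_t+2\ln(20N).
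\]
By a union bound and the second guarantee of Lemma~\ref{lem:game}, $\max_uR(u)=O(k\log^2N/T)$ with probability at least $0.95$. When both bounds hold, $\Pen(\bar g,\bar\theta)=O(k(\eps+\Delta)\log^2N/T)$, which is at most $\gamma^2\eps$ for large $C_0$.
\end{proof}

The owners and labels of the pool have not been used so far. They supply the randomness for the regression.

\begin{lemma}\label{lem:regression}
Fix a pool, datasets and indices $i_1,\ldots,i_T$ for which $\goodevent$ and the conclusion of Lemma~\ref{lem:features} hold. Over the remaining randomness,
\[
\E\Big[\frac1{|G|}\sum_{i\in G}\err_{\D_i}(\hat f_i)\Big]\le(1+O(\gamma))\eps.
\]
\end{lemma}
\begin{proof}
The loss $\ell(a)$ equals $a^2/(2\gamma)$ for $|a|\le\gamma$, and $|a|-\gamma/2$ otherwise. It is convex and $1$-Lipschitz, and $\ell'(a)^2\le2\ell(a)/\gamma$. For all real $g,v,y$, we have
\begin{equation}\label{eq:huber}
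\ell(v-y)\le|g-y|+\frac{(g-v)^2}{2\gamma},\qquad
(|g-y|-\gamma)_+\le\ell(v-y)+\frac{(g-v)^2}{2\gamma}.
\end{equation}
The first inequality follows from the definition of $\ell$. The second follows from $|v-y|\le\ell(v-y)+\gamma/2$ and $|g-v|\le(g-v)^2/(2\gamma)+\gamma/2$.

Write $\ell_u(\theta)\coloneqq\ell(v_{o_u}(u)-y_u)$, $\cL_{\mathrm{emp}}\coloneqq\frac1N\sum_u\ell_u$ and $\cL(\theta)\coloneqq\hE\,\ell(v_i(u)-y)$. For fixed $\theta$, the mean of $\cL_{\mathrm{emp}}(\theta)$ is $\cL(\theta)$. Since $\Sigma(u,u)\le10k$, these functions are $\sqrt{10k}$-Lipschitz, and $\|\nabla\ell_u\|^2\le(20k/\gamma)\ell_u$.

\paragraph{Stability.}
The function $\theta\mapsto\min_gJ(g,\theta)$ is $\sigma$-strongly convex for $\sigma=2\gamma\eps/|G|$. Let $\theta^\circ$ be its minimizer. Fix $u$ and redraw $(o_u,y_u)$ given $x_u$. This replaces $\ell_u$ by some $\tilde\ell_u$ and $\theta^\circ$ by some $\tilde\theta$. Let
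\[
Q\coloneqq\ell_u(\tilde\theta)-\ell_u(\theta^\circ)+\tilde\ell_u(\theta^\circ)-\tilde\ell_u(\tilde\theta).
\]
Strong convexity of the two objectives gives $\sigma\|\theta^\circ-\tilde\theta\|^2\le Q/N$. Convexity of the losses gives $Q\le(\|\nabla\ell_u(\tilde\theta)\|+\|\nabla\tilde\ell_u(\theta^\circ)\|)\cdot\|\theta^\circ-\tilde\theta\|$. Combining these and using $N\ge20kn/(\gamma^3\eps)$,
\[
Q\le\frac{40k}{\gamma\sigma N}\big(\ell_u(\tilde\theta)+\tilde\ell_u(\theta^\circ)\big)\le\gamma\big(\ell_u(\tilde\theta)+\tilde\ell_u(\theta^\circ)\big).
\]
The two draws are exchangeable, so taking expectations yields $(1-\gamma)\E\tilde\ell_u(\theta^\circ)\le\E\ell_u(\theta^\circ)$. Averaging over $u$ gives $(1-\gamma)\E\cL(\theta^\circ)\le\E\cL_{\mathrm{emp}}(\theta^\circ)$.

\paragraph{Comparison with the feasible point.}
Strong convexity also gives $\|\hat\theta-\theta^\circ\|^2\le2\xi/\sigma\le(\gamma\eps)^2/(10k)$. So passing from $\theta^\circ$ to $\hat\theta$ changes $\cL$ and $\cL_{\mathrm{emp}}$ by at most $\gamma\eps$ each, and
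\[
\E\Big[(1-\gamma)\cL(\hat\theta)+\frac{\Pen(\hat g,\hat\theta)}{2\gamma}\Big]
\le\E J(\hat g,\hat\theta)+2\gamma\eps
\le\E J(\bar g,\bar\theta)+3\gamma\eps
\le\cL(\bar\theta)+5\gamma\eps.
\]
By the first part of~\eqref{eq:huber}, inequality~\eqref{eq:pen} and condition (b),
\[
\cL(\bar\theta)\le\hE|\bar g_i(x_u)-y|+\gamma\eps/2\le(1+O(\gamma))\eps.
\]
The second part of~\eqref{eq:huber} and~\eqref{eq:pen} now give
\begin{equation}\label{eq:margin}
\E\,\hE\big(|\hat g_i(x_u)-y|-\gamma\big)_+\le(1+O(\gamma))\eps.
\end{equation}

\paragraph{Rounding.}
Fix $\hat g_i$ and $(x,y)$. By Hoeffding's inequality, the average $a$ of the $s$ sampled classifiers at $x$ is within $\gamma$ of $\hat g_i(x)$, except with probability $\gamma\eps$. Given $a$, the random threshold errs with probability at most $(|a-y|-2\gamma)_+/(1-4\gamma)$. Thus
\[
\Pr[\hat f_i(x)\ne y]\le\frac{(|\hat g_i(x)-y|-\gamma)_+}{1-4\gamma}+\gamma\eps.
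\]
With~\eqref{eq:margin}, this gives $\E\,\hE|\hat f_i(x_u)-y|\le(1+O(\gamma))\eps$. Every $\hat f_i$ lies in $\V$, so (b) finishes the proof.
\end{proof}

\subsection{From Average Error to Every Distribution}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n\le k(1+\Delta/\eps)$, we run ERM on each distribution separately and apply Fact~\ref{fact:uc}. Otherwise, we compute $F$ by Lemma~\ref{lem:rough}, set $G=[n]$, and run Algorithm~\ref{alg:round} until $G$ is empty, for at most $\lceil(24/\alpha)\ln(3n/\delta)\rceil$ rounds. We abandon a round if the bounds of Lemma~\ref{lem:game} on the weights or the running time are exceeded. This does not happen when $F$ is as promised and $\goodevent$ holds.

After each round, we test each $\hat f_i$ on $O(\log(2n/(\alpha\delta))/(\alpha^2\eps))$ fresh samples from $\D_i$. If its empirical error is at most $(1+3\alpha/4)\eps$, we keep it and remove $i$ from $G$. By Chernoff and union bounds, the probability that any classifier with error above $(1+\alpha)\eps$ is ever kept is at most $\delta/3$. A classifier with error at most $(1+\alpha/2)\eps$ is kept with probability at least $1/2$.

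By Lemmas~\ref{lem:good} and~\ref{lem:features}, Lemma~\ref{lem:regression} applies to a given round with probability at least $1/2$. We choose $\gamma$ so that its bound is at most $(1+\alpha/4)\eps$. By Markov's inequality, the expected fraction of $i\in G$ with error at most $(1+\alpha/2)\eps$ is then at least $\alpha/6$. So each round multiplies $\E|G|$ by at most $1-\alpha/24$, and $G$ ends up empty except with probability $\delta/3$. Including the failure of Lemma~\ref{lem:rough}, the total failure probability is at most $\delta$.

Apart from the tests, a round draws at most
\[
N+Tm=\poly(1/\alpha)\cdot\tilde O\left(k\Big(1+\frac\Delta\eps\Big)\frac d\eps+\frac{kn}\eps\right)
\]
samples. The tests and Lemma~\ref{lem:rough} obey the same bound, and every step takes polynomial time.
\end{proof}

\section{A Lower Bound for Oracle-Efficient Learners}
We now prove Theorem~\ref{thm:lower}. Notation is local to this section, and labels are $\pm1$. A dataset then defines a vector $z$, where $z(x)$ is the sum of the labels at $x$, and ERM maximizes $\langle z,f\rangle$.

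We place the hard parts of the distributions on disjoint blocks, and hide the grouping behind random signs. We then add decoy classifiers that are likely to fit any query at least as well as the true ones. The best decoy will reveal nothing about a lightly sampled distribution.

\subsection{The Construction}
Set
\[
\kappa\coloneqq\lfloor k/2\rfloor,\qquad
M\coloneqq\min\left\{1+\left\lfloor\frac{\Delta}{24\eps}\right\rfloor,\left\lfloor\frac n\kappa\right\rfloor\right\},\qquad
\Lambda\coloneqq\lceil2\ln(100qn^3d)\rceil,\qquad
s\coloneqq\left\lfloor\frac{d}{C_1\Lambda}\right\rfloor,
\]
where $C_1$ is a large constant and $C$ is large compared with $C_1$. Then $\kappa M=\Omega(\min\{n,k(1+\Delta/\eps)\})$ and $s\ge n$. The instance space consists of a point $\bot$ and disjoint blocks $X_1,\ldots,X_M$ of size $4s$. Every classifier takes the value $1$ at $\bot$, so we omit $\bot$ from inner products.

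\paragraph{Distributions and targets.}
For each pair $(j,b)\in[\kappa]\times[M]$, independently draw a uniformly random function $\phi_{j,b}:X_b\to\{\pm1\}$ and a uniformly random sign $c_{j,b}$. With probability $24\eps$, distribution $(j,b)$ returns a uniform $x\in X_b$ with label $\phi_{j,b}(x)$. Otherwise it returns $(\bot,1)$. If $\kappa M<n$, we add copies of distribution $(1,1)$ and count their samples towards that pair. The marginals are fixed and have spread $24\eps(M-1)\le\Delta$.

For each $j$ there are two \emph{targets}. One equals $c_{j,b}\phi_{j,b}$ on every block $X_b$, and the other equals $-c_{j,b}\phi_{j,b}$. These $2\kappa\le k$ classifiers witness $(k,0)$-realizability.

\paragraph{Decoys.}
For each $(j,b)$ and $p\in[M]$, independently draw uniformly random maps $\pi:X_b\to[p]$ and $\rho:X_b\to\{\pm1\}$. Let $\cR_{j,b,p}$ be the list of the $4p$ functions that equal $\pm\phi_{j,b}$ on one part $\pi^{-1}(a)$ and $\pm\rho$ on the rest of $X_b$. Averaging over $a$ and the sign of $\rho$ shows that
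\begin{equation}\label{eq:conv}
\pm\phi_{j,b}/p\in\conv(\cR_{j,b,p}).
\end{equation}

Let $\eta_p\coloneqq e^{-\Lambda-s/p^2}$. Open halfspaces in $\R^{4s}$ have VC dimension $4s+1$. By the $\varepsilon$-net theorem~\cite{HW87}, there is a set $\cG_p\subseteq\{\pm1\}^{4s}$ of size $O((s/\eta_p)\log(s/\eta_p))$ that meets every open halfspace containing more than an $\eta_p$ fraction of the cube. Fix such a set, and view its members as functions on each block.

Let $\F_{b,p}$ list the members of $\cG_p$, followed by those of $\cR_{1,b,p},\ldots,\cR_{\kappa,b,p}$. Call a profile $(p_1,\ldots,p_M)\in[M]^M$ \emph{admissible} if $\sum_bp_b^{-2}\le4\Lambda+1$. A \emph{decoy} is a classifier whose restriction to each $X_b$ lies in $\F_{b,p_b}$, for some admissible profile. The class $\F$ consists of the targets and the decoys. Since $\log|\F_{b,p}|=O(\Lambda+s/p^2)$ and there are at most $M^M$ profiles,
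\[
\log_2|\F|=O(M\Lambda+s\Lambda)=O(s\Lambda).
\]
For large $C_1$ this is at most $d$, and hence so is the VC dimension.

\paragraph{The oracle.}
On query $z$, the oracle selects, for each $b$ and $p$, the first member of $\F_{b,p}$ with the largest inner product with $z|_{X_b}$. It then selects the first admissible profile with the largest total. It returns the resulting decoy, unless some target is strictly better, in which case it returns the first best target. This is an exact ERM oracle for $\F$.

\subsection{Technical Lemmas}
The first lemma will show that a target rarely beats the decoys. It is a form of Montgomery-Smith's tail bound for Rademacher sums~\cite{Mon90}.

\begin{lemma}\label{lem:signs}
For every $a\in\R^M$, there is an admissible profile such that independent uniform signs $c_b$ satisfy
\[
\Pr\Big[\Big|\sum_bc_ba_b\Big|>\sum_b|a_b|/p_b\Big]\le2e^{-\Lambda/2}.
\]
\end{lemma}
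\begin{proof}
It suffices to find $t\in[0,1]^M$ with $\sum_bt_b^2\le\Lambda$ for which the bound holds with $t_b$ in place of $1/p_b$. Indeed, $p_b=\min\{M,\lfloor1/t_b\rfloor\}$, with $p_b=M$ if $t_b=0$, satisfies $t_b\le1/p_b\le\max\{2t_b,1/M\}$, and this profile is admissible.

If $a$ has at most $\Lambda$ nonzero entries, let $t$ be the indicator of its support, so that the probability is $0$. Otherwise, choose $\lambda>0$ such that $t_b=\min\{1,\lambda|a_b|\}$ has $\sum_bt_b^2=\Lambda$. For $u=\lambda|a_b|$,
\[
\E\,e^{\lambda(c_ba_b-t_b|a_b|)}=\cosh(u)\,e^{-ut_b}\le e^{-t_b^2/2}.
\]
This uses $\cosh u\le e^{u^2/2}$ when $u\le1$, and $(1+e^{-2})/2\le e^{-1/2}$ when $u>1$. Multiplying over $b$ and applying Markov's inequality bounds each tail by $e^{-\Lambda/2}$.
\end{proof}

The second lemma shows that, for a lightly sampled pair, the fixed set $\cG_p$ is likely to do as well as the noisy copies of $\phi_{j,b}$.

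\begin{lemma}\label{lem:net}
Condition on the values of $\phi_{j,b}$ at no more than $s$ points, and fix $z\in\R^{X_b}$. If $\psi$ is the function at a fixed position of the list $\cR_{j,b,p}$, then
\[
\Pr\Big[\langle z,\psi\rangle>\max_{g\in\cG_p}\langle z,g\rangle\Big]\le e^{-\Lambda/2}.
\]
\end{lemma}
\begin{proof}
The event says that $\psi$ lies in an open halfspace that misses $\cG_p$. This halfspace has uniform measure at most $\eta_p$. The coordinates of $\psi$ are independent, with mean $\pm1/p$ at the conditioned points and mean $0$ elsewhere. Hence the density of $\psi$ relative to the uniform distribution has second moment at most $(1+p^{-2})^s\le e^{s/p^2}$. By the Cauchy--Schwarz inequality, the probability is at most $(\eta_pe^{s/p^2})^{1/2}=e^{-\Lambda/2}$.
\end{proof}

\subsection{Simulating the Oracle}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a pair $(j,b)$ \emph{light} as long as the learner has received at most $s$ samples other than $(\bot,1)$ from it. Consider an \emph{ideal} execution, in which the oracle follows the rule above but ignores the targets and the lists $\cR_{j,b,p}$ of the currently light pairs. We couple it with the real execution by using the same instance and the same randomness.

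\paragraph{The two executions agree.}
In the ideal execution, the learner's view (including its coins) does not depend on the signs $c_{j,b}$. It depends on the maps $\phi$, $\pi$ and $\rho$ of a light pair only through the labels received from that pair. Given the view, these maps therefore have their original law conditioned on those labels.

Consider a query $z$ of the ideal execution. The real oracle gives the same answer unless one of two events occurs.
\begin{itemize}
\item For a light pair $(j,b)$ and some $p$, a member of $\cR_{j,b,p}$ strictly beats all of $\cG_p$ on $X_b$. There are at most $4n^3$ such members, so by Lemma~\ref{lem:net} this has probability at most $4n^3e^{-\Lambda/2}$.
\item A target strictly beats every decoy. Condition on the view and on all the maps, which leaves the signs uniform. Fix $j$ and let $a_b=\langle z|_{X_b},\phi_{j,b}\rangle$. The two targets for $j$ have values $\pm\sum_bc_{j,b}a_b$. By~\eqref{eq:conv}, every admissible profile has a decoy of value at least $\sum_b|a_b|/p_b$. By Lemma~\ref{lem:signs} and a union bound over $j$, the probability is at most $ne^{-\Lambda/2}$.
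\end{itemize}
Over $q$ queries, the executions differ with probability at most $5qn^3e^{-\Lambda/2}\le0.05$.

\paragraph{A light pair is not learned.}
Suppose that the ideal execution stops while some pair is light, and take the first such pair. Given the view, at least $3s$ of its $4s$ labels are independent and uniform. With probability at least $1/2$, the output for this pair is wrong on at least half of them. Its error is then at least $24\eps\cdot\frac38=9\eps$.

It follows that the real execution succeeds with a light pair remaining with probability at most $0.55$. It succeeds with probability at least $0.9$, so with probability at least $0.35$ it draws more than $s\kappa M$ samples other than $(\bot,1)$. Each draw is such a sample with probability $24\eps$, independently of the past. By Wald's identity, the expected number of draws is at least $0.35\,s\kappa M/(24\eps)$. This expectation includes the random instance, so some fixed instance attains it. Substituting the values of $s$ and $\kappa M$ proves the theorem.
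\end{proof}

\appendix
\section{Finding Rough Classifiers}\label{app:rough}
\begin{proof}[Proof of Lemma~\ref{lem:rough}]
We run Algorithm~1 of~\cite{DQ24} with a looser test. Let $a\coloneqq\eps+\Delta$ and start with an empty list $F$. For each $i$ in turn, test every $h\in F$ on $\tilde O(1/\eps)$ samples from $\D_i$, and accept $h$ if its empirical error is at most $5a$. If none is accepted, run ERM on $\tilde O(d/\eps)$ fresh samples from $\D_i$ and append the result to $F$. Stop early if this would make $|F|>k$.

By Chernoff bounds and Fact~\ref{fact:uc} with a constant in place of $\gamma$, the following hold with probability at least $1-\delta/3$. Every tested classifier with error at most $4a$ is accepted, none with error above $6a$ is accepted, and every ERM output has error at most $2\eps$ on its own distribution.

Any two marginals have spread, and hence total variation distance, at most $\Delta$. So for all $i$, $i'$ and $h$,
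\begin{equation}\label{eq:tv}
\mu_{i'}(h\ne f^*_{c_i})\le\mu_i(h\ne f^*_{c_i})+\Delta\le\err_{\D_i}(h)+a.
\end{equation}
A classifier appended for $i$ therefore has error at most $2\eps+a+\eps\le4a$ on every $\D_{i'}$ with $c_{i'}=c_i$. Thus each group appends at most one classifier, and we never stop early. At the end, every $i$ has some $h\in F$ with $\err_{\D_i}(h)\le6a$, and~\eqref{eq:tv} gives the claim.
\end{proof}

\end{document}
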